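# The cost of clique width in moment–SOS hierarchies with correlative sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of correlatively sparse moment–SOS hierarchies on the hypercube depends jointly on the relaxation order $r$, the clique size $w$ and the moment degree $k$. Accuracy is measured by the Hausdorff distance, in the maximum norm, between sparse pseudo-moment sequences and moment sequences. For $w\ge2$ and $2\le k\le2r$, its worst-case value over clique families with the running-intersection property is
$$\Theta\bigl(\min\{1,\,kw^2/r^2\}\bigr)$$
for both the quadratic module and the preordering, with absolute constants. The lower bound is attained by banded patterns and persists when every clique carries a true probability measure. In particular, the factor $w^2/r^2$ in the preordering estimate of Tran and Toh cannot be improved, even for quadratic objectives. The upper bound uses an exactly normalized kernel with quadratic-module certificates, whose existence they left open. For each odd $p$, we also construct constrained problems of arbitrarily large width, with Łojasiewicz exponent $1/p$, whose gap is of order $(w/r)^{1/p}$ for $r\ge\max\{w,p+2\}$. These problems attain the lifting-and-projection bound up to a factor depending only on $p$.

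## 1 Introduction

Consider the polynomial optimization problem
$$f_{\min}=\min_{\mathbf x\in\mathcal X}f(\mathbf x),\qquad f=\sum_a f_a(\mathbf x_{I_a}),\tag{POP}$$
where $\mathcal X\subseteq[0,1]^n$ is a nonempty basic closed semialgebraic set and each constraint involves the variables of one clique $I_a\subseteq[n]$. The sparse relaxation of order $r$ keeps one pseudo-moment sequence of degree $2r$ per clique and identifies the moments that cliques share. If $w=\max_a|I_a|$, its largest moment matrix has size $\binom{w+r}{w}$.

Tran and Toh [13] bound the Hausdorff distance $\mathbf d_{k,r}$ between the degree-$k$ parts of these sequences and true moment sequences. For the preordering on the hypercube, under running intersection, they prove
$$\mathbf d_{k,r}^{\mathcal T}\le\frac{\pi^2k^2}{(2\lfloor r/w\rfloor+2)^2}=O\Bigl(\frac{k^2w^2}{r^2}\Bigr)\qquad\bigl(k\le\min\{r,2\lfloor r/w\rfloor\}\bigr).\tag{1.1}$$
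The estimate does not depend on $n$. The width enters because their proof divides the degree $2r$ equally among the $w$ coordinates of a clique.

We ask whether this division is wasteful. A moment of degree two involves at most two coordinates, and the relaxation controls polynomials of degree $2r$ in those coordinates, so one might expect a better dependence on $w$. The answer decides the size of the semidefinite program, because $\binom{w+r}{w}$ grows like the $w$-th power of $r/w$ when $r\ge w$. We show that the equal division is optimal up to an absolute constant.

### 1.1 Related work

The sparse hierarchy is due to Waki et al. [14], and Lasserre [8] proved its convergence by gluing measures. Grimm et al. [6] obtained sparse certificates by approximating partial minima with polynomials in the separator variables. Korda et al. [7] made this argument quantitative, with an exponent that deteriorates with $w$. Nie et al. [11] characterized finite convergence through such separator polynomials and gave examples in which they do not exist. Our Lemma 3.1 is the standard duality behind these results.

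Besides (1.1), Tran and Toh [13] obtain $O((\log r)^3/r^2)$ for the quadratic module on a fixed clique tree. They use the approximately normalized kernel of Gribling et al. [4], whose normalization error accumulates along the tree. They suggest that an exactly normalized kernel with quadratic-module certificates would remove the logarithm. Our upper bound follows their gluing argument and uses the Jackson kernel as in Laurent and Slot [9]. The idea of embedding the preordering of a larger cube into the quadratic module is due to Baldi and Slot [1]. With degree $O(m)$ per coordinate, their embedding in $n$ variables enlarges the cube by the factor $n^{1/(2m)}$, while ours needs $1+O(m^{-2})$.

For the dense hierarchy on the hypercube, Blomenhofer et al. [2] announced the sharp rate $r^{-4}$ at fixed dimension and degree. In high dimension, Grigoriev [5] and Schoenebeck [12] used parity constraints to prove degree lower bounds linear in the number of variables. We use the same random instances, in the form of two distributions that agree on all small sets of coordinates; see Bogdanov et al. [3]. Our reduction to one variable by averaging is in the spirit of Minsky and Papert [10].

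Boolean lower bounds give no information once $r$ exceeds the dimension. Averaging independent copies of a small continuous example does not make the relative error grow with the width. We are not aware of an earlier lower bound for the sparse hierarchy that captures $w$ and $r$ together.

### 1.2 Contributions

Write $\mathcal Q$ for the quadratic module and $\mathcal T$ for the preordering. Write $\mathcal P$ for the relaxation that uses all locally nonnegative polynomials of degree at most $2r$. With a single clique, $\mathcal P$ is exact, so its error comes entirely from the separators.

**The sharp rate on the hypercube.** Theorem 4.6 proves that every clique family with the running-intersection property satisfies
$$c\min\Bigl\{1,\frac{kw_*^2}{r^2}\Bigr\}\le\mathbf d^{\mathcal P}_{k,r}\le\mathbf d^{\mathcal T}_{k,r}\le\mathbf d^{\mathcal Q}_{k,r}\le\min\Bigl\{1,\frac{200\,kw^2}{r^2}\Bigr\}\qquad(2\le k\le2r).\tag{1.2}$$
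Here $c>0$ is absolute and $w_*$ is the overlap width of Definition 2.1. Banded patterns with $n\ge2w$ have $w_*\ge w/4$, so the two sides match for them. Given the family and $k$, a single objective attains the lower bound at every order. For $k=2$ it is a box-constrained quadratic program. The constant $c$ is very small, and we do not optimize it.

The lower bound places two parity distributions in a box of side $h$ in the separator space. They share $\Omega(w_*)$ moments. Lemma 3.2 shows that a polynomial of degree $2r$ with controlled growth can distinguish them only if $h=\Omega(w_*/r)$. A homogeneous quadratic objective forces every good certificate to distinguish them at all scales.

**An exactly normalized kernel.** Lemma 4.4 constructs the kernel asked for in [13], with certificate degree linear in the number of coordinates. It removes the logarithm and the dependence on the depth of the tree.

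**Compact sets.** For $Ł=1/p$ with $p$ odd, Theorem 5.2 shows that the factor $(w/r)^{Ł}$ produced by lifting and projection is also necessary.

| Setting | Upper bound in [13] | This paper |
|---|---|---|
| Hypercube, $\mathcal T$ | $O(k^2w^2/r^2)$ | $\Theta(\min\{1,kw^2/r^2\})$ in the worst case |
| Hypercube, $\mathcal Q$ | $O((\log r)^3/r^2)$ for fixed data | $\Theta(\min\{1,kw^2/r^2\})$ in the worst case |
| Compact sets | $O(r^{-Ł})$ for fixed data, with logarithms for $\mathcal Q$ | $\Theta_p((w/r)^{Ł})$ for the problems of Theorem 5.2 |

Section 2 fixes the notation, and Section 3 proves the separator lemmas. Sections 4 and 5 treat the hypercube and compact sets. The appendix contains two elementary certificates.

## 2 Preliminaries

### 2.1 Sparse hierarchies and Hausdorff distances

Let $\mathcal I=(I_a)$ cover $[n]$. We assume the *running-intersection property*: in some ordering, the intersection of each clique with the union of its predecessors lies in one predecessor. Under this assumption, probability measures on the cubes $[0,1]^{I_a}$ whose marginals agree on all clique intersections are the marginals of one probability measure [8, Lemma 6.4], [13, Corollary 3.2].

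Let $K_a\subseteq[0,1]^{I_a}$ be defined by the constraints assigned to $I_a$. These always include $x_i(1-x_i)\ge0$ for $i\in I_a$. We use three cones of polynomials in $\mathbf x_{I_a}$.

- $\mathcal Q_{a,2r}$ consists of sums of SOS polynomials, SOS multiples of the inequalities, and arbitrary multiples of the equalities, each summand having degree at most $2r$.
- $\mathcal T_{a,2r}$ also allows products of the inequalities.
- $\mathcal P_{a,2r}$ consists of all polynomials of degree at most $2r$ that are nonnegative on $K_a$.

For $\mathcal C\in\{\mathcal Q,\mathcal T,\mathcal P\}$, let $\mathcal F_r^{\mathcal C}$ be the set of linear functionals $\ell$ on $\sum_a\mathbb R[\mathbf x_{I_a}]_{2r}$ that satisfy $\ell(1)=1$ and are nonnegative on every $\mathcal C_{a,2r}$. Then $\mathcal F_r^{\mathcal P}\subseteq\mathcal F_r^{\mathcal T}\subseteq\mathcal F_r^{\mathcal Q}$. Probability measures on the sets $K_a$ whose shared moments agree through degree $2r$ define an element of $\mathcal F_r^{\mathcal P}$.

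The gap of the relaxation is
$$\gamma_r^{\mathcal C}(f)=f_{\min}-\inf_{\ell\in\mathcal F_r^{\mathcal C}}\ell(f).$$
By weak duality, a lower bound on this gap also applies to the SOS formulation.

Let $A_k$ be the set of exponents of degree at most $k$ supported in some clique. For $\mathcal X=[0,1]^n$ and $k\le2r$, the Hausdorff distance of [13] is
$$\mathbf d_{k,r}^{\mathcal C}=\sup_{\ell\in\mathcal F_r^{\mathcal C}}\ \min_\mu\ \max_{\alpha\in A_k}\Bigl|\ell(\mathbf x^\alpha)-\int\mathbf x^\alpha\,d\mu\Bigr|,$$
where $\mu$ ranges over probability measures on the cube. Let $\|\cdot\|_1$ denote the sum of the absolute values of the monomial coefficients, and put $F_1=\sum_a\|f_a\|_1$. If every $f_a$ has degree at most $k$, then
$$\gamma_r^{\mathcal C}(f)\le F_1\,\mathbf d_{k,r}^{\mathcal C}.\tag{2.1}$$

### 2.2 Overlap width

**Definition 2.1.** The *overlap width* $w_*$ of $\mathcal I$ is the largest common size of three disjoint sets $X,Y,Z\subseteq[n]$ such that $X\cup Y$ lies in a clique, $Y\cup Z$ lies in a clique, and no clique meets both $X$ and $Z$.

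**Example 2.2.** The *band of width* $w\ge2$ has the cliques $\{a,\dots,a+w-1\}\subseteq[n]$, where $n\ge2w$. Put $j=\lfloor(w+1)/3\rfloor$. The sets
$$X=\{1,\dots,j\},\qquad Y=\{w-j+1,\dots,w\},\qquad Z=\{w+j,\dots,w+2j-1\}$$
show that $w_*\ge j\ge w/4$.

## 3 Separator lemmas

We first reduce lower bounds for two cliques to the nonexistence of a polynomial on the separator. We then prove the inequality that excludes this polynomial, and recall the distributions to which it will be applied.

### 3.1 Separator polynomials

Consider two cliques with separator $S$, and suppose that $K_1$ and $K_2$ both project onto $[0,1]^S$. Let $V_a(\mathbf x_S)$ be the minimum of $f_a$ over the fibre of $K_a$ above $\mathbf x_S$.

**Lemma 3.1.** *Let $\varepsilon>0$. Suppose that no polynomial $\psi$ of degree at most $2r$ satisfies*
$$-V_2-\varepsilon\le\psi\le V_1\quad\text{on }[0,1]^S.\tag{3.1}$$
*Then there are probability measures $\mu_a$ on $K_a$, with equal separator moments through degree $2r$, such that $\int f_1\,d\mu_1+\int f_2\,d\mu_2\le-\varepsilon$.*

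*Proof.* The pairs $(\mu_1,\mu_2)$ form a weakly compact convex set. The minimax theorem gives
$$\min_{\mu_1,\mu_2}\sup_\psi\Bigl[\int(f_1-\psi)\,d\mu_1+\int(f_2+\psi)\,d\mu_2\Bigr]=\sup_\psi\bigl[\min(V_1-\psi)+\min(V_2+\psi)\bigr].$$
The left side is the least cost of a pair with equal separator moments. If it exceeds $-\varepsilon$, then so does the bracket on the right for some $\psi$. After adding a constant to $\psi$, we have $\min(V_1-\psi)=0$, and (3.1) follows. ∎

### 3.2 The main separator lemma

Put $x(\theta)=(1+\cos\theta)/2$. Scalar functions and scalar shifts act on vectors coordinatewise.

**Lemma 3.2.** *Let $\psi\in\mathbb R[\mathbf x_S]$ have degree at most $2r$. Let $\theta_0\in\mathbb R$, $a>0$, and let $d\ge3$ be an integer. Let $A,A'$ be finitely supported random vectors in $[-a,a]^S$ with the same moments of total degree less than $d$. Define*
$$G(\tau)=\mathbb E\,\psi\bigl(x(\theta_0+\tau A)\bigr)-\mathbb E\,\psi\bigl(x(\theta_0+\tau A')\bigr).$$
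*If $|G(\tau)|\le M(1+\tau^2)$ for all real $\tau$, then*
$$|G(1)|\le162\,M\,\frac{ra}{d}.$$

*Proof.* The function $\psi(x(\boldsymbol\theta))$ is a trigonometric polynomial whose frequency vectors have $\ell^1$ norm at most $2r$. Hence $G$ is a finite linear combination of functions $e^{i\omega\tau}$ with real $\omega$ and $|\omega|\le\Lambda:=2ra$. For $j<d$, the derivative $G^{(j)}(0)$ is the difference between the expectations of one polynomial of degree at most $j$ at $A$ and at $A'$. Thus $G$ vanishes to order at least $d$ at the origin.

The function $e^{i\Lambda\tau}G(\tau)/(\tau+i)^2$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. Its modulus is at most $M$ on the real axis, and therefore on the whole half-plane. Together with the reflected argument, this gives
$$|G(\tau)|\le M(1+|\tau|)^2e^{\Lambda|\tau|}\qquad(\tau\in\mathbb C).$$

Put $R=d/\Lambda$, so that the claim reads $|G(1)|\le81M/R$. If $R\le e$, it follows from $|G(1)|\le2M$. If $R>e$, the maximum principle for $G(\tau)/\tau^d$ on the disc of radius $R$ gives
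$$|G(1)|\le M(1+R)^2(e/R)^d\le4MR^2(e/R)^3\le81M/R.\qquad∎$$

The dimension $|S|$ does not appear in this estimate. The lemma requires a growth bound only for the univariate average $G$.

### 3.3 Distant distributions with many equal moments

The next lemma is the usual random parity construction; compare [12]. We include the proof to fix the constants.

**Lemma 3.3.** *Let $d\ge3$, $N=10^5d$ and $s=8N$. There are triples $(j_{i1},j_{i2},j_{i3})\in[N]^3$ and signs $\beta_i$, for $i\in[s]$, such that the functions $\chi_i(\xi)=\xi_{j_{i1}}\xi_{j_{i2}}\xi_{j_{i3}}$ on $\{\pm1\}^N$ have the following properties.*

*(a) For uniform $\xi$, any $d$ of the $\chi_i(\xi)$ are independent uniform signs.*

*(b) Every $\xi$ satisfies $\chi_i(\xi)\ne\beta_i$ for at least $s/4$ indices $i$.*

*(c) If $j$ occurs $n_j$ times in the triples, then $\sum_jn_j^2\le2400N$.*

*Proof.* Choose all entries of the triples independently and uniformly. If (a) fails, then some product of $l$ distinct $\chi_i$, with $1\le l\le d$, is constant. Its $3l$ entries can then be grouped into pairs of equal values. For a given set of $l$ triples, this has probability at most $(3l/N)^{3l/2}$. So (a) fails with probability at most
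$$\sum_{l=1}^d\Bigl(\frac{8eN}{l}\Bigr)^l\Bigl(\frac{3l}{N}\Bigr)^{3l/2}\le\sum_{l\ge1}\bigl(114\sqrt{d/N}\bigr)^l<0.6.$$
Each $n_j$ is binomial with mean $24$, so $\mathbb En_j^2\le600$. By Markov's inequality, (c) fails with probability at most $1/4$.

Fix triples satisfying (a) and (c), and choose the signs $\beta_i$ independently and uniformly. By Hoeffding's inequality, a given $\xi$ violates (b) with probability at most $e^{-s/8}=e^{-N}$. Since $2^Ne^{-N}<1$, suitable signs exist. ∎

We write $\chi=(\chi_i)_i$ and $\widetilde\chi=(\beta_i\chi_i)_i$. By (a), the vectors $\chi(\xi)$ and $\widetilde\chi(\xi)$ have the same law on every set of $d$ coordinates.

## 4 Sharp convergence rates on the hypercube

We first construct the objectives that give the lower bound. We then construct the kernel, and finally combine the two estimates.

### 4.1 The lower bound for two cliques

**A quadratic form for one parity constraint.** For $\beta\in\{\pm1\}$ and $\sigma\in\{\pm1\}^3$, put $\mathbf e_\sigma^\beta=(1,\sigma_1,\sigma_2,\sigma_3,\beta\sigma_1\sigma_2\sigma_3)$. For $\mathbf v=(v_0,\dots,v_4)\in\mathbb R^5$ and $\mathbf q=(q_\sigma)\in[0,1]^8$, define
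$$g_\beta(\mathbf v,\mathbf q)=\|\mathbf v\|_2^2-2\sum_\sigma q_\sigma\langle\mathbf v,\mathbf e^\beta_\sigma\rangle+5\Bigl(\sum_\sigma q_\sigma\Bigr)^2.$$
Then $g_\beta(\mathbf v,0)=\|\mathbf v\|_2^2$. If $L=\sum_\sigma q_\sigma>0$, then
$$g_\beta(\mathbf v,\mathbf q)=\sum_\sigma\frac{q_\sigma}{L}\,\|\mathbf v-L\mathbf e^\beta_\sigma\|_2^2.\tag{4.1}$$
In particular, $g_\beta\ge0$. With the convention $\operatorname{sgn}0=1$, we also have
$$\operatorname{sgn}v_4\ne\beta\operatorname{sgn}v_1\operatorname{sgn}v_2\operatorname{sgn}v_3\quad\Longrightarrow\quad g_\beta(\mathbf v,\mathbf q)\ge v_0^2/2.\tag{4.2}$$
Indeed, under this hypothesis every $\sigma$ admits an index $j\ge1$ with $v_j(\mathbf e_\sigma^\beta)_j\le0$. Each squared norm in (4.1) is then at least $(v_0-L)^2+L^2\ge v_0^2/2$. The case $L=0$ is immediate.

**The objective.** Take the data of Lemma 3.3. The separator variables are $(t,\mathbf y)\in[-\frac12,\frac12]^{1+s}$. The first clique also contains $\mathbf u\in[-\frac12,\frac12]^N$ and $\mathbf q_1,\dots,\mathbf q_s\in[0,1]^8$. The second contains its own copies $\mathbf u'$ and $\mathbf q_i'$. Set
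$$\begin{aligned}f_1&=\frac1s\sum_{i=1}^sg_{1}\bigl((t,u_{j_{i1}},u_{j_{i2}},u_{j_{i3}},y_i),\mathbf q_i\bigr),\\ f_2&=\frac1s\sum_{i=1}^sg_{\beta_i}\bigl((t,u'_{j_{i1}},u'_{j_{i2}},u'_{j_{i3}},y_i),\mathbf q'_i\bigr)-\frac{t^2}8.\end{aligned}\tag{4.3}$$

**Lemma 4.1.** *The minimum of $f_1+f_2$ is zero. Both $V_1$ and $V_2$ are at most $2\|(t,\mathbf y)\|_\infty^2$. For $0<h\le1/2$ and $\xi\in\{\pm1\}^N$,*
$$V_1\bigl(h,h\chi(\xi)\bigr)\le0,\qquad V_2\bigl(h,h\widetilde\chi(\xi)\bigr)\le-h^2/8.$$

*Proof.* Apply Lemma 3.3(b) to the coordinatewise product of $\operatorname{sgn}\mathbf u$ and $\operatorname{sgn}\mathbf u'$. For at least $s/4$ indices $i$, the signs $\chi_i(\operatorname{sgn}\mathbf u)$ and $\beta_i\chi_i(\operatorname{sgn}\mathbf u')$ differ. One of them then differs from $\operatorname{sgn}y_i$, so by (4.2) the two forms with index $i$ add up to at least $t^2/2$. Hence $f_1+f_2\ge0$, with equality at the origin.

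Setting the private variables to zero gives $V_a\le t^2+\|\mathbf y\|_2^2/s$.

For the last assertion, take $\mathbf u=h\xi$ or $\mathbf u'=h\xi$, respectively. In the $i$-th form, give weight $h$ to the pattern $(\xi_{j_{i1}},\xi_{j_{i2}},\xi_{j_{i3}})$ and weight zero to the other patterns. Every form then vanishes by (4.1). ∎

**Theorem 4.2.** *Let $\kappa\ge1$ and $d$ be integers, with $d=1$ or $d\ge3$. There is a two-clique objective on a unit cube with degree at most $2\kappa$, minimum zero and $F_1\le1000$, which has the following property. For every $r\ge\kappa$, there are local probability measures with equal separator moments through degree $2r$ such that*
$$\int f_1\,d\mu_1+\int f_2\,d\mu_2\le-\frac{h^2}{16},\qquad h=\min\Bigl\{\frac15,\ \frac{d\sqrt\kappa}{2\cdot10^5\,r}\Bigr\}.$$
*The separator and the two private sets each have one variable if $d=1$, and at most $7\cdot10^6d$ variables if $d\ge3$.*

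*Proof.* **Step 1: the change of variables.** Put $\phi(\theta)=x(\theta)^\kappa-\frac12$. This function is even and decreases from $\frac12$ to $-\frac12$ on $[0,\pi]$. Let $\theta_0$ be its zero in that interval. With $x=x(\theta)$, we have
$$\phi'(\theta)^2=\kappa^2x^{2\kappa-1}(1-x),\qquad \kappa x^{\kappa-1}(1-x)\le1-x^\kappa\le\kappa(1-x).$$
Therefore
$$\kappa x^{2\kappa}(1-x^\kappa)\le\phi'(\theta)^2\le\kappa x^\kappa(1-x^\kappa).$$
It follows that $|\phi'|\le\sqrt\kappa/2$ everywhere, and that $|\phi'|\ge\sqrt\kappa/4$ wherever $|\phi|\le1/5$.

Put $a=4h/\sqrt\kappa$. By these derivative bounds, there are $a_+\in[-a,0]$ and $a_-\in[0,a]$ with
$$\phi(\theta_0+a_\pm)=\pm h,\qquad|\phi(\theta_0+\tau a_\pm)|\le2h|\tau|\quad(\tau\in\mathbb R).\tag{4.4}$$
They also give $\theta_0\ge1/\sqrt\kappa\ge a$. Set $\varepsilon=h^2/16$. By Lemma 3.1, it suffices to exclude a polynomial $\psi$ satisfying (3.1).

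**Step 2: the case $d\ge3$.** In (4.3), substitute
$$t=x_0^\kappa-\tfrac12,\qquad y_i=x_i^\kappa-\tfrac12,$$
where $x_0,\dots,x_s\in[0,1]$ are the separator coordinates. Translate $\mathbf u$ and $\mathbf u'$ to unit cubes. Each entry of $\mathbf v$ now has coefficient norm $3/2$. Each form therefore has norm at most $45/4+120+320$, and $F_1\le1000$. The separator has $8N+1$ variables and each private set has $65N$.

Suppose that $\psi$ satisfies (3.1), and let $\xi$ be uniform. Obtain $A$ from $(1,\widetilde\chi(\xi))$, and $A'$ from $(1,\chi(\xi))$, by replacing each entry $\pm1$ with $a_\pm$. These vectors have the same law on any $d$ coordinates, so their moments agree through degree $d$. Let $G$ be as in Lemma 3.2.

At $\tau=1$, the vector $A$ corresponds to $(t,\mathbf y)=(h,h\widetilde\chi(\xi))$, where Lemma 4.1 gives $\psi\ge h^2/8-\varepsilon$. The vector $A'$ corresponds to $(h,h\chi(\xi))$, where $\psi\le0$. For arbitrary real $\tau$, Lemma 4.1 and (4.4) give $|\psi|\le8h^2\tau^2+\varepsilon$ at all points involved. Thus
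$$G(1)\ge h^2/16,\qquad|G(\tau)|\le16h^2(1+\tau^2).\tag{4.5}$$
Lemma 3.2 now yields
$$1\le16\cdot162\cdot16\cdot\frac{ra}d=165888\,\frac{rh}{d\sqrt\kappa}<1,\tag{4.6}$$
a contradiction.

**Step 3: the case $d=1$.** Let $y=x_0^\kappa-\frac12$, and take
$$f_1=(u-y)^2,\qquad f_2=u'^2+2u'y,\qquad x_0,u,u'\in[0,1].$$
Then $F_1\le11$ and $V_1=-V_2=\min\{y,0\}^2$, so the minimum is zero.

Suppose again that $\psi$ satisfies (3.1). Let $A$ take the values $a_-$ and $-a_-$ with probabilities $\frac14$ and $\frac34$. Let $A'$ take the values $0$ and $-2a_-$ with probabilities $\frac34$ and $\frac14$. Their moments agree through degree two.

At $\tau=1$, the value $A=a_-$ gives $y=-h$. The other three values give $y\ge0$, because $a_-\le\theta_0$. Hence $G(1)\ge h^2/4-\varepsilon$. For arbitrary $\tau$, (4.4) gives $\mathbb Ey^2\le4h^2\tau^2$ under both distributions. So (4.5) holds again. Lemma 3.2, with $3$ in place of $d$ and $2a$ in place of $a$, implies (4.6) with $d=1$. ∎

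### 4.2 An exactly normalized kernel for the quadratic module

In this subsection we use the coordinates $z_i=2x_i-1$. We write $\mathcal Q_D$ for the quadratic module generated by the polynomials $1-z_i^2$, truncated at degree $D$. The Chebyshev polynomials of the first and second kinds are $T_j$ and $U_j$, and $T_\nu(\mathbf z)=\prod_iT_{\nu_i}(z_i)$.

**Lemma 4.3.** *Let $m,L\ge1$ be integers and $\eta=9/(2m^2)$. Then*
$$\prod_{i=1}^L(1+\eta-z_i^2)\in\mathcal Q_{4mL}.$$

*Proof.* We first show that
$$\prod_{i=1}^L(10+z_i)\in\mathcal Q_{2L}.\tag{4.7}$$
This product equals $5^L\bigl(1+\sum_BP_B\bigr)$, where $B$ runs over the nonempty subsets of $[L]$ and $P_B=\prod_{i\in B}(1+z_i/5)$. Let $S_B$ be the Taylor polynomial of $\sqrt{P_B}$ of total degree $L$. Since $\deg P_B\le L$, the difference $S_B^2-P_B$ consists of the terms of $S_B^2$ of degree greater than $L$.

The absolute values of the Taylor coefficients of $\sqrt{1+z}$ sum to $2$. Hence $\|S_B^2-P_B\|_1\le4^{|B|}5^{-L-1}$, and the sum of these norms over $B$ is at most $1/5$. By Lemma A.1,
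$$1+\sum_B(P_B-S_B^2)\in\mathcal Q_{2L}.$$
Adding the squares $S_B^2$ proves (4.7).

Now substitute $-T_{2m}(z_i)$ for $z_i$ in (4.7). Since $1-T_{2m}^2=(1-z^2)U_{2m-1}^2$, we obtain
$$\prod_{i\in B}\bigl(10-T_{2m}(z_i)\bigr)\in\mathcal Q_{4m|B|}\qquad(B\subseteq[L]).$$

Finally, the identity $(1-z^2)U_{m-1}^2=(1-T_{2m})/2$ gives
$$1+\eta-z^2=(1-z^2)\Bigl(1-\frac{U_{m-1}(z)^2}{m^2}\Bigr)+\frac{10-T_{2m}(z)}{2m^2}.$$
We have $|U_{m-1}|\le m$ on $[-1,1]$ and $|U_{m-1}|\ge m$ outside it. So the first summand is nonnegative on $\mathbb R$, and is an SOS of degree at most $2m$. Multiplying these identities over $i$ and expanding proves the lemma. ∎

**The kernel.** The Jackson kernel [9, Proposition 6] provides a nonnegative trigonometric polynomial
$$1+2\sum_{j=1}^{2m}\lambda_j\cos j\theta,\qquad\lambda_1=\cos\frac{\pi}{2m+2}.$$
Put $\lambda_0=1$ and $\lambda_j=0$ for $j>2m$. The $\lambda_j$ are the cosine moments of a probability measure, and $1-\cos j\theta\le j^2(1-\cos\theta)$. Hence
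$$|\lambda_j|\le1,\qquad1-\lambda_j\le\frac{\pi^2j^2}{8m^2}\qquad(j\ge0).\tag{4.8}$$

The polynomial $J(t,z)=1+2\sum_{j\ge1}\lambda_jT_j(t)T_j(z)$ is nonnegative on $[-1,1]^2$. Let $\varpi$ be the Chebyshev probability measure on $[-1,1]$, and define
$$K(t,z)=J(t,\vartheta z),\qquad\vartheta=(1+\eta)^{-1/2}.$$

**Lemma 4.4.** *We have $\int K(t,z)\,d\varpi(t)=1$ identically in $z$. For every coordinate set $I$ and every $\mathbf t\in[-1,1]^I$,*
$$K_I(\mathbf t,\mathbf z):=\prod_{i\in I}K(t_i,z_i)\in\mathcal Q_{6m|I|}.$$

*Proof.* The normalization follows from orthogonality. Apply the Markov–Lukács theorem to $J(t,\cdot)$ and use $1-\vartheta^2z^2=\vartheta^2(1+\eta-z^2)$. This gives
$$K(t,z)=\sigma_0(z)+\sigma_1(z)(1+\eta-z^2)$$
with SOS polynomials $\sigma_0,\sigma_1$ of degree at most $2m$. Expand the product and apply Lemma 4.3 to each term. ∎

**Proposition 4.5.** *If $3mw\le r$ and $k\le2r$, then $\mathbf d_{k,r}^{\mathcal Q}\le5.2\,k/m^2$.*

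*Proof.* Let $\ell\in\mathcal F_r^{\mathcal Q}$. By Lemma 4.4, the functions $\mathbf t\mapsto\ell(K_{I_a}(\mathbf t,\cdot))$ are probability densities with respect to the product Chebyshev measures. The marginal density on $S\subseteq I_a$ is $\ell(K_S(\mathbf t_S,\cdot))$, which does not depend on $a$. The local measures therefore glue to a probability measure $\Gamma$, which we transport to $[0,1]^n$.

Define $\ell'(P)=\ell(P(\vartheta\mathbf z))$. Since $1-\vartheta^2z^2=(1-\vartheta^2)+\vartheta^2(1-z^2)$, we have $\ell'\in\mathcal F_r^{\mathcal Q}$. By Lemma A.1, both $\ell$ and $\ell'$ are bounded by one in absolute value on each clique-supported $T_\nu$ with $|\nu|\le2r$.

Fix $\alpha\in A_k$ and expand $\mathbf x^\alpha=\sum_\nu c_\nu T_\nu(\mathbf z)$. The coefficients are nonnegative, because $x=(1+T_1)/2$ and $2T_iT_j=T_{i+j}+T_{|i-j|}$. Evaluating and differentiating at $\mathbf z=(1,\dots,1)$, with $T_j'(1)=j^2$, gives
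$$\sum_\nu c_\nu=1,\qquad\sum_\nu c_\nu\sum_i\nu_i^2=\frac{|\alpha|}2.$$
In particular, $|\ell(\mathbf x^\alpha)|\le1$.

Orthogonality gives $\int\mathbf x^\alpha d\Gamma=\sum_\nu c_\nu\bigl(\prod_i\lambda_{\nu_i}\bigr)\ell'(T_\nu)$. By (4.8),
$$\Bigl|\int\mathbf x^\alpha d\Gamma-\ell'(\mathbf x^\alpha)\Bigr|\le\sum_\nu c_\nu\sum_i(1-\lambda_{\nu_i})\le\frac{\pi^2k}{16m^2}.$$

The contraction $\mathbf z\mapsto\vartheta\mathbf z$ maps $\mathbf x^\alpha$ to $\prod_i(\vartheta x_i+(1-\vartheta)/2)^{\alpha_i}$. This polynomial has nonnegative coefficients with sum at most one, and its coefficient of $\mathbf x^\alpha$ is $\vartheta^{|\alpha|}$. Therefore
$$|\ell'(\mathbf x^\alpha)-\ell(\mathbf x^\alpha)|\le2(1-\vartheta^k)\le k\eta.$$
The claim follows from $\pi^2/16+9/2<5.2$. ∎

### 4.3 The Hausdorff distance

**Theorem 4.6 (Sharp joint rate).** *There is an absolute constant $c>0$ such that (1.2) holds for every clique family with the running-intersection property and all $2\le k\le2r$. In particular, for $w\ge2$ and $\mathcal C\in\{\mathcal Q,\mathcal T,\mathcal P\}$,*
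$$\mathbf d_{k,r}^{\mathcal C}=\Theta\bigl(\min\{1,kw^2/r^2\}\bigr)$$
*for every band of width $w$ with $n\ge2w$. The same estimate holds for the supremum over all running-intersection families with cliques of size at most $w$.*

*Proof.* For the upper bound, comparison with the Dirac measure at the origin gives $\mathbf d^{\mathcal Q}_{k,r}\le1$, because $|\ell(\mathbf x^\alpha)|\le1$. This settles the case $r<3w$. If $r\ge3w$, apply Proposition 4.5 with $m=\lfloor r/(3w)\rfloor\ge r/(6w)$.

For the lower bound, assume $w_*\ge1$ and take $X,Y,Z$ from Definition 2.1. Put $\kappa=\lfloor k/2\rfloor\ge k/3$. Let $d=\lfloor w_*/(7\cdot10^6)\rfloor$ if this number is at least three, and let $d=1$ otherwise. In both cases $d\ge w_*/(2.1\cdot10^7)$.

Place the objective of Theorem 4.2 on these variables, with its separator in $Y$ and its private sets in $X$ and $Z$. Extend $\mu_1$ and $\mu_2$ to $[0,1]^n$ by setting their remaining coordinates to zero. Use the marginals of $\mu_2$ on the cliques that meet $Z$, and those of $\mu_1$ on all other cliques.

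A monomial shared by cliques of different kinds involves neither $X$ nor $Z$. If its degree is at most $2r$, its two integrals therefore agree. We obtain $\ell\in\mathcal F_r^{\mathcal P}$ with $\ell(f)\le-h^2/16$. By (2.1),
$$\mathbf d^{\mathcal P}_{k,r}\ge\frac{h^2}{16000}\ge c\min\Bigl\{1,\frac{kw_*^2}{r^2}\Bigr\}.$$
The final assertions follow from Example 2.2. ∎

**Corollary 4.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For a band of width $w\ge2$ with $n\ge2w$ and $0<\varepsilon\le\varepsilon_0$, the least order with $\mathbf d_{2,r}^{\mathcal C}\le\varepsilon$ is $\Theta(w/\sqrt\varepsilon)$. The moment matrices at that order have size $(\Theta(1/\varepsilon))^{w/2}$.*

*Proof.* The first assertion follows from Theorem 4.6 with $\varepsilon_0<c$. For the second, use $(r/w)^w\le\binom{w+r}w\le(e(1+r/w))^w$. ∎

## 5 Sharp convergence rates on compact sets

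We first insert the new hypercube estimate into the lifting-and-projection method of [13]. We then show that the resulting dependence on the width and the order is attained.

### 5.1 The lifting-and-projection bound

Suppose that the additional inequalities $g_{aj}\ge0$ have degree at most $D\ge1$ and satisfy $\|g_{aj}\|_1\le1$. Let $h_{al}=0$ be the equalities. Let $\rho(\mathbf x)$ be the Euclidean norm of the vector of constraint violations, and suppose that
$$\operatorname{dist}(\mathbf x,\mathcal X)\le c_{Ł}\,\rho(\mathbf x)^{Ł}\quad\text{on }[0,1]^n,\qquad0<Ł\le1.$$
Add a slack variable $s_{aj}\in[0,1]$ for each inequality, and let $\widehat w$ be the largest size of a lifted clique. Put
$$H_a=\sum_j(g_{aj}-s_{aj})^2+\sum_lh_{al}^2,\qquad C_H=\sum_a\|H_a\|_1.$$
Let $\widehat k\ge2$ bound the degrees of all $f_a$ and $H_a$. Let $\operatorname{Lip}(f)$ be the Euclidean Lipschitz constant of $f$ on the cube.

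By [13, Lemma 5.1], the substitution $s_{aj}=g_{aj}$ turns each $\ell\in\mathcal F_r^{\mathcal Q}$ into a feasible functional for the sparse quadratic module of the lifted cube, at order $R=\lfloor r/D\rfloor-1$. The next statement is [13, Theorem 5.2] with the error supplied by Theorem 4.6.

**Corollary 5.1.** *If $\widehat k\le2R$, then*
$$\gamma_r^{\mathcal Q}(f)\le F_1E+\operatorname{Lip}(f)\,c_{Ł}\,(C_HE)^{Ł/2},\qquad E=\frac{200\,\widehat k\,\widehat w^2}{R^2}.\tag{5.1}$$

*Proof.* Approximate the lifted functional through degree $\widehat k$ by a probability measure $\Gamma$, with error at most $E$. The functional annihilates each $H_a$, and $\rho^2\le\sum_aH_a$ on the lifted cube. Hence $\int\rho^2d\Gamma\le C_HE$. Now integrate the inequality $f\ge f_{\min}-\operatorname{Lip}(f)c_{Ł}\rho^{Ł}$, apply Jensen's inequality, and use $\ell(f)\ge\int f\,d\Gamma-F_1E$. ∎

### 5.2 Problems that attain the bound

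A large gap could be caused merely by a large constant $c_{Ł}$. To isolate the effect of the width, we construct problems for which the other factors in (5.1) have a bounded product.

**Theorem 5.2.** *Let $p\ge1$ be odd and $Ł=1/p$. For arbitrarily large $w$, there is a problem with two cliques of size at most $w$, an objective of degree at most four, linear additional inequalities and equalities of degree $p$, such that*
$$\widehat w\le2w,\qquad F_1\le C_p,\qquad\operatorname{Lip}(f)\,c_{Ł}\,C_H^{Ł/2}\le C_p,$$
*and, for every $r\ge\max\{w,p+2\}$,*
$$c\,(w/r)^{Ł}\le\gamma_r^{\mathcal P}(f)\le\gamma_r^{\mathcal T}(f)\le\gamma_r^{\mathcal Q}(f)\le C_p\,(w/r)^{Ł}.$$
*Here $c>0$ is absolute and $C_p$ depends only on $p$.*

*Proof.* **The problem.** Take the data of Lemma 3.3, and extend each $\chi_i$ to $\mathbb R^N$ as a multilinear monomial. The separator is $\mathbf y\in[-1,1]^s$. The first clique also contains $\mathbf u\in[-1,1]^N$, $v_i\in[-1,1]$ and $\zeta_i,t_i,t\in[0,1]$, subject to
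$$v_i^p=y_i,\qquad\zeta_i\ge v_i,\qquad\zeta_i\ge-v_i,\qquad\zeta_i\ge t,\qquad t\ge t_i\qquad(i\in[s]).$$
The second clique also contains $\mathbf u'\in[-1,1]^N$ and $v_i'\in[-1,1]$, subject to $(v_i')^p=y_i$. The objective is given by
$$f_1=\frac1s\sum_i\Bigl(2\zeta_i-\frac{t_i}2-v_i\chi_i(\mathbf u)\Bigr),\qquad f_2=-\frac1s\sum_i\beta_iv_i'\chi_i(\mathbf u').$$
Thus $w=33N+1$ and $\widehat w=w+4s\le2w$. Rescaling to the unit cube and normalizing the inequalities change the estimates below only by factors depending on $p$, and leave the gaps unchanged.

We claim that $f_{\min}=0$. Feasibility gives $v_i=v_i'$. Since $f$ is affine in each $u_j$ and $u_j'$, we may assume that $\mathbf u$ and $\mathbf u'$ are sign vectors. The quantity
$$2\zeta_i-v_i\bigl(\chi_i(\mathbf u)+\beta_i\chi_i(\mathbf u')\bigr)$$
is always nonnegative. By Lemma 3.3(b), it equals $2\zeta_i\ge2t$ for at least $s/4$ indices. Hence $f\ge t/2-\sum_it_i/(2s)\ge0$, with equality at the origin.

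**The upper bound.** Given a point of the box, let $\rho_i\le4$ be the Euclidean norm of the violations of the six constraints with index $i$. The replacements
$$y_i\to v_i^p,\qquad v_i'\to v_i,\qquad\zeta_i\to\max\{\zeta_i,|v_i|,t\},\qquad t_i\to\min\{t_i,t\}$$
produce a feasible point. For odd $p$ we have $|v-v'|\le2|v^p-v'^p|^{1/p}$, so each of these four coordinates moves by at most $4\rho_i^{Ł}$. Hölder's inequality gives
$$\operatorname{dist}(\cdot,\mathcal X)^2\le64\sum_i\rho_i^{2Ł}\le64\,s^{1-Ł}\rho^{2Ł}.$$
We may therefore take $c_{Ł}=O(s^{(1-Ł)/2})$.

The derivatives of $f$ with respect to $u_j$ and $u_j'$ are at most $n_j/s$ in absolute value, and all others are at most $2/s$. Lemma 3.3(c) gives $\operatorname{Lip}(f)=O(s^{-1/2})$. Moreover, $F_1=O(1)$ and $C_H=O_p(s)$. The powers of $s$ cancel in $\operatorname{Lip}(f)c_{Ł}C_H^{Ł/2}$. Corollary 5.1, with $R=r-1$ and $\widehat k=\max\{4,2p\}$, proves the upper bound.

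**The lower bound.** Put
$$a=\frac{d}{4000\,r}\le1,\qquad b=(\sin a)^{Ł},\qquad\varepsilon=b/4,$$
and suppose that $\psi$ satisfies (3.1). Taking $\mathbf u=\mathbf u'=0$, $t=t_i=0$ and $\zeta_i=|v_i|$ shows that
$$-\varepsilon\le\psi(\mathbf y)\le2\|\mathbf y\|_\infty^{Ł}.\tag{5.2}$$
At $\mathbf y=(\sin a)\chi(\xi)$, the choice $\mathbf u=\xi$ and $\zeta_i=t_i=t=b$ gives $\psi\le b/2$. At $\mathbf y=(\sin a)\widetilde\chi(\xi)$, the choice $\mathbf u'=\xi$ gives $\psi\ge b-\varepsilon$.

Apply Lemma 3.2 with $\theta_0=3\pi/2$, $A=a\widetilde\chi(\xi)$ and $A'=a\chi(\xi)$, where $\xi$ is uniform. In the coordinates $y_i=2x_i-1$,
$$G(\tau)=\mathbb E\,\psi\bigl(\sin(a\tau)\,\widetilde\chi(\xi)\bigr)-\mathbb E\,\psi\bigl(\sin(a\tau)\,\chi(\xi)\bigr).$$
Thus $G(1)\ge b/4$. From (5.2) and $|\sin(a\tau)|\le2|\tau|\sin a$, we get $|G(\tau)|\le5b(1+\tau^2)$. The lemma gives
$$\frac14\le810\,\frac{ra}{d}=\frac{810}{4000},$$
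a contradiction. By Lemma 3.1, $\gamma_r^{\mathcal P}(f)\ge b/4\ge(a/2)^{Ł}/4$. Since $w\le4\cdot10^6d$, this is at least $c(w/r)^{Ł}$. ∎

## 6 Conclusion

On the hypercube, the worst-case error of the sparse hierarchy under running intersection is $\min\{1,kw^2/r^2\}$ up to absolute constants. The preordering estimate of [13] can be improved by one factor of $k$, and its quadratic-module estimate can be brought to the same level. Beyond that, only the constant can be improved. Stronger local certificates do not help, because the lower bound holds for true local measures whose separator moments agree through total degree $2r$. On compact sets, the same obstruction forces the factor $(w/r)^{Ł}$ when $1/Ł$ is an odd integer.

Our bounds do not match for individual families with $w_*$ much smaller than $w$, and we have not treated matrix constraints. It also remains open whether separator test functions other than polynomials of bounded total degree can achieve a smaller worst-case error with the same number of consistency equations.

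## A Auxiliary certificates

**Lemma A.1.** *If $|\nu|\le2r$, then $1\pm\mathbf z^\nu$ and $1\pm T_\nu(\mathbf z)$ belong to $\mathcal Q_{2r}$.*

*Proof.* Let $P=P_1\cdots P_L$, where each factor is a Chebyshev polynomial in one coordinate. The identities
$$1-P^2=\sum_l(1-P_l^2)\prod_{l'<l}P_{l'}^2,\qquad1-T_j^2=(1-z^2)U_{j-1}^2$$
show that $1-P^2\in\mathcal Q_{2\deg P}$.

Both $\mathbf z^\nu$ and $T_\nu$ can be written as $W=P\,T_{j+l}(z_i)\,P'$, where $P$ and $P'$ are such products, $j,l\ge0$, $\deg P+j\le r$ and $\deg P'+l\le r$. Put $U_{-1}=0$. The addition formula $T_{j+l}=T_jT_l-(1-z^2)U_{j-1}U_{l-1}$ gives
$$2(1\pm W)=(PT_j\pm P'T_l)^2+(1-z_i^2)(PU_{j-1}\mp P'U_{l-1})^2+(1-P^2)+(1-P'^2),$$
where the univariate polynomials are evaluated at $z_i$. Every summand lies in $\mathcal Q_{2r}$. ∎
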